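# On the reversal of recanting-twin path-specific effects under covariate adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recanting-twin path-specific effects (PSEs) are identifiable substitutes for natural PSEs, but the two can differ in magnitude, sign and ranking. They coincide once the baseline covariates determine the counterfactual values of the intermediate confounder, so measuring more of its causes looks like a remedy. We establish sharp limits on this remedy. We assume independent errors and covariates that directly affect only the intermediate confounder, so that every subset of them is a valid adjustment set. For outcomes in $[0,1]$, the limits are set by an identifiable mutual information $I$ between the confounder and the mediator. First, the total distance $s$ travelled by a recanting-twin effect as covariates are added satisfies $s-\log(1+s)\le I$, however many are added, and this is best possible for every $s$. Second, any table of signs over all adjustment sets and the natural effect can occur, with all effects at least a given $\varepsilon\in(0,1)$ in absolute value. The least information needed is $N\log\{(1+\varepsilon)/(1-\varepsilon)\}+O_\varepsilon(1)$, where $N$ is the largest number of reversals along a nested sequence. Third, with $p$ independent covariates, the hardest tables need $\{\varepsilon+o(1)\}\,p\log p$. The ranking of the two paths through the confounder can also follow any table, even under monotonicity. The extremal examples have a randomized exposure and a binary outcome, and they satisfy positivity.

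## 1 Introduction

Path analysis splits the effect of an exposure $A$ on an outcome $Y$ among the pathways that join them. Suppose that a variable $Z$, itself affected by $A$, confounds the relation between a mediator $M$ and $Y$. Then two of the four natural path-specific effects (PSEs) are not identified, even under a non-parametric structural equation model with independent errors (NPSEM-IE; Avin et al., 2005). Díaz (2024) and Vo et al. (2024) obtain identifiable effects by replacing one occurrence of $Z$ with a *recanting twin*, a random draw from its distribution given the baseline covariates.

Le et al. (2026) asked how well these effects reproduce the magnitude, sign and ranking of natural PSEs. They gave conditions for equality in linear models and proposed bounds on the difference. In simulations without covariates they found frequent disagreement, and they called for improved recanting-twin effects. Levis and Bonvini (2026), extending Miles et al. (2017), obtained sharp bounds on natural PSEs and an example in which both twin effects have the wrong sign. Miles (2023) describes related failures of other randomized effects. These bounds and examples concern one fixed set of covariates.

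The most direct improvement is to enlarge that set. A twin drawn given enough causes of $Z$ equals the value it replaces, and the disagreement disappears. This observation is familiar for randomized interventional effects (e.g., Vansteelandt and Daniel, 2017). An analyst, however, measures only some of the causes. Must a richer adjustment set give a more reliable sign or ranking? If not, how often, and by how much, can the conclusion be overturned?

Repeated reversals are known in Simpson's paradox (Pearl, 2014; Dai and Wang, 2025), where they concern conditional associations. In our setting every adjustment set is valid, and every analysis returns the same average treatment effect.

In this paper, we answer these questions with matching inequalities and examples. Section 2 defines the effects as functions of the adjustment set. Section 3.1 shows that, in linear models, adjustment never worsens the comparison of the two paths through $Z$, although it can worsen an individual effect. Section 3.2 gives the sharp bound on the total movement of an effect when the outcome is bounded. Section 3.3 determines, again for bounded outcomes, the information needed to produce any table of signs. Section 4 discusses the implications. The inequalities are proved by the martingale method of Burkholder (1984), and all proofs are in the Appendix.

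## 2 Effect decomposition under several valid adjustment sets

Let $W$ be covariates that are always adjusted for, and let $V=(V_1,\ldots,V_p)$ be further baseline causes of $Z$. Throughout, $A$ is binary, all variables take values in standard Borel spaces, and

$$
\begin{gathered}
V=f_V(W,U_V),\qquad A=f_A(W,U_A),\qquad Z(a)=f_Z(a,W,V,U_Z),\\
M(a,z)=f_M(a,z,W,U_M),\qquad Y(a,z,m)=f_Y(a,z,m,W,U_Y),
\end{gathered}\tag{1}
$$

where $W$ and the errors are mutually independent. For every $S\subseteq[p]=\{1,\ldots,p\}$, the exposure and the three families of counterfactuals are mutually independent given $(W,V_S)$. Hence the usual NPSEM-IE assumptions hold for each of the $2^p$ adjustment sets.

The four paths are $P_1:A\to Y$, $P_2:A\to Z\to Y$, $P_3:A\to Z\to M\to Y$ and $P_4:A\to M\to Y$. We use the decomposition of Le et al. (2026) with $a=1$ and $a^*=0$. Its effects $\psi_1$ and $\psi_4$ along $P_1$ and $P_4$ involve no twin and do not depend on $S$.

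### 2.1 Natural and recanting-twin effects

Let $T_S(c)$ be a conditionally independent draw from the law of $Z(c)$ given $(W,V_S)$. For $b,c\in\{0,1\}$, put

$$\theta_{bc}(S)=\mathrm E\,Y\big(0,Z(b),M(1,T_S(c))\big).$$

The recanting-twin effects along $P_2$ and $P_3$, and half their difference, are

$$
\psi_2(S)=\theta_{11}(S)-\theta_{01}(S),\qquad
\psi_3(S)=\theta_{01}(S)-\theta_{00}(S),\qquad
\psi_D(S)=\tfrac12\{\psi_2(S)-\psi_3(S)\}.
$$

The usual definition of $\psi_3$ places the twin in the other argument. It has the same value, because $(T_S(0),Z(c))$ and $(Z(0),T_S(c))$ have the same law given $(W,V_S)$. The sign of $\psi_D$ gives the ranking of $P_2$ and $P_3$.

We add one more index, $\mathrm{ne}$, and set $V_{\mathrm{ne}}=(V,Z(0),Z(1))$. Then $T_{\mathrm{ne}}(c)=Z(c)$, so $\psi_2(\mathrm{ne})$ and $\psi_3(\mathrm{ne})$ are the natural PSEs. Let $\mathcal S$ consist of the subsets of $[p]$, ordered by inclusion, with $\mathrm{ne}$ placed above all of them. A *chain* is an increasing sequence in $\mathcal S$.

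### 2.2 The information shared by the confounder and the mediator

Using natural logarithms, define the conditional mutual informations

$$I_c=\mathrm I\big(Z(c);\,M(1,Z(c))\mid W\big),\qquad I=\max(I_0,I_1).$$

Under positivity, $I_c$ is computed from the identified law

$$\mathrm P(dw)\,\mathrm P(dz\mid A=c,w)\,\mathrm P(dm\mid A=1,z,w).$$

It involves neither $V$ nor the dependence between $Z(0)$ and $Z(1)$. If $Z$ or $M$ has $k$ levels, then $I\le\log k$.

Two terms will describe our examples. A model is *regular* if:

- $W$ is empty, $A$ is a fair coin, $Y$ is binary, and $V,Z,M$ take finitely many values;
- the support of $Z$ given $V$ is the same in both arms;
- every level of $M$ has positive probability given any value of $(A,Z)$.

All twin effects are identified in a regular model.

A model is *balanced* if $\psi_1=\psi_4=0$ and $\psi_3(S)=-\psi_2(S)$ for every $S\in\mathcal S$. In a balanced model $\psi_D=\psi_2$, and a change of sign moves $P_2$ between first and last place among the four paths. Moreover, the remainder $\psi_{P_2\vee P_3}$, which is the total effect minus the four path effects, vanishes for every adjustment set. The falsification test and lower bound of Le et al. (2026) then give no warning.

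## 3 Behavior of recanting-twin effects as covariates are added

### 3.1 Standard linear settings

We begin with the linear equations considered by Le et al. (2026). Let $W$ be empty, let $Z(0)$ and $Z(1)$ have finite variances, and suppose that

$$M(1,z)=\beta_0+\beta_1z+U_M,\qquad Y(0,z,m)=\gamma_0+\gamma_1z+\gamma_2m+\gamma_3zm+U_Y,\tag{2}$$

with mean-zero errors.

**Proposition 1.** *Consider models satisfying (1) and (2).*

*(i) Along any chain, $\psi_D(S)$ moves monotonically towards $\psi_D(\mathrm{ne})$.*

*(ii) Every function $\mathcal S\to\mathbb R$ equals $\psi_2$ in some such model whose covariates are independent fair coins.*

*(iii) Let $\beta_1\gamma_3\neq0$. Any bivariate normal law of $(Z(0),Z(1))$ with unit variances and correlation $\rho\in(-1,1)$ is generated by a model with one normal covariate in which*

$$\frac{\psi_2(\mathrm{ne})-\psi_2(\{1\})}{\psi_2(\mathrm{ne})-\psi_2(\emptyset)}=\frac12+\frac1{\sqrt{2(1-\rho)}}>1.$$

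The proof is in Appendix A. Part (iii) covers Scenario 1.1 of Le et al. (2026) whenever $\beta_1\gamma_3\ne0$. At their most favorable correlation, $\rho=0.75$, one valid covariate can multiply the discrepancy by about $1.9$. Part (ii) uses an unbounded outcome. We next show that boundedness imposes a restriction.

### 3.2 A sharp non-parametric bound on the total change in magnitude

**Proposition 2.** *(i) Assume (1) with outcomes in $[0,1]$, and let $\psi$ be $\psi_2$, $\psi_3$ or $\psi_D$. For any chain $S_0<\cdots<S_J$, the total change $s=\sum_{j=1}^J|\psi(S_j)-\psi(S_{j-1})|$ satisfies*

$$s-\log(1+s)\le I.\tag{3}$$

*(ii) For every $s>0$ and every $I^*>s-\log(1+s)$, there is a regular, balanced model with $I<I^*$ and a chain of adjustment sets along which each of the three effects has total change greater than $s$.*

The chain may end at the natural effect, and its covariates need not have been measured. Thus one identified quantity bounds the sum of all future revisions of a twin effect and of its remaining error. For example, $I\le0.1$ gives $s<0.52$. The effect can then pass between values at least $0.1$ and values at most $-0.1$ no more than twice.

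The main feature of (3) is that it does not depend on $J$. Applying Pinsker's inequality at each step gives $s\le\sqrt{2JI}$, which is better for one step but is unbounded in $J$.

To prove (3), we express all the effects as expectations of one bounded martingale under a second probability measure. The relative entropy between the two measures is at most $I$. Appendix B gives the argument, and Appendix C gives the examples.

### 3.3 Reversals of sign and ranking

A *sign table* is a map $\sigma:\mathcal S\to\{-1,1\}$. An effect $\psi$ *follows $\sigma$ with margin $\varepsilon$* if $\sigma(S)\psi(S)\ge\varepsilon$ for every $S\in\mathcal S$. Let $N(\sigma)$ be the largest number of sign changes of $\sigma$ along a chain. This is the alternation number used in the theory of Boolean functions (cf. Markov, 1958).

**Proposition 3.** *Fix $\varepsilon\in(0,1)$ and put $r=(1+\varepsilon)/(1-\varepsilon)$. There is a constant $K_\varepsilon$ such that the following hold for every $p$ and every sign table $\sigma$, with $N=N(\sigma)$.*

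*(i) Assume (1) with outcomes in $[0,1]$. If $\psi_2$, $\psi_3$ or $\psi_D$ follows $\sigma$ with margin $\varepsilon$, then*

$$I\ge N\log r-\log K_\varepsilon.$$

*(ii) There is a regular, balanced model in which $\psi_2$ follows $\sigma$ with margin $\varepsilon$ and $M$ has at most $(1+1/\varepsilon)r^N$ levels. In particular,*

$$I\le N\log r+\log(1+1/\varepsilon).$$

*(iii) There is also a regular model, with the same number of mediator levels, in which $Y(a_1,Z(a_2),M(a_4,Z(a_3)))$ is non-decreasing in each $a_i$ for every individual, $\psi_2$ and $\psi_3$ are positive on $\mathcal S$, and $\psi_D$ follows $\sigma$ with margin $\varepsilon/3$.*

A table has $2^p+1$ entries, but its cost in information depends only on $N$, up to an additive constant. The least number of mediator levels is likewise of order $r^N$. The required sizes can be modest: the construction gives ten reversals with margin $0.1$ using 48 mediator levels.

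By (ii), the unadjusted twin effect can have the correct sign while every adjusted one has the wrong sign. Alternatively, the sign can change each time any covariate is added, in any order. In both cases all the effects can be arbitrarily close to $\pm1$. By (iii), monotonicity does not protect the ranking, so the guarantee in Proposition 1(i) does not extend to monotone non-linear models.

The covariates used for Proposition 3 may be dependent. Requiring independence raises the worst-case cost from order $p$ to order $p\log p$, and the leading constant can again be found.

**Proposition 4.** *Fix $\varepsilon\in(0,1)$.*

*(i) Assume (1) with outcomes in $[0,1]$ and with $V_1,\ldots,V_p$ independent given $W$. Suppose that $\psi_2$, $\psi_3$ or $\psi_D$ follows, with margin $\varepsilon$, a table satisfying $\sigma(\{i\})=-\sigma(\emptyset)$ for all $i$. Then*

$$I\ge\varepsilon p\log p-p/4.$$

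*(ii) For all sufficiently large $p$ and every sign table $\sigma$, there is a regular, balanced model with independent covariates in which $\psi_2$ follows $\sigma$ with margin $\varepsilon$ and, uniformly in $\sigma$,*

$$I\le\varepsilon p\log p+O(p\log\log p).$$

The lower bounds in Propositions 3 and 4 are proved in Appendix B, and the remaining parts in Appendix C.

## 4 Discussion

Whether recanting-twin and natural effects agree depends on the adjustment set as well as on the causal system. Although complete adjustment gives exact agreement, no ordering of incomplete adjustment sets by reliability of sign or ranking holds in general. This remains true when the exposure is randomized and the remainder is always zero. A reported twin effect should therefore name its adjustment set as part of the estimand.

The results also give a guarantee for bounded outcomes. Many large reversals require the mediator to carry much information about the intermediate confounder. That information is identified without measuring the additional covariates, and Proposition 2 is the best bound on the total change that uses it alone.

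There are several limitations. First, sharpness is over all models with a given amount of information, and a particular observed distribution may allow a smaller bound. Second, the extremal examples use many-valued confounders and specially designed covariates, so they do not indicate how common reversals are in applications. Third, we have not optimized $K_\varepsilon$ or the margin in Proposition 3(iii). Finally, all statements concern population quantities, and we do not study the estimation of $I$.

# Appendix

## A Calculations under the linear model

Put $\lambda=\beta_1\gamma_3$ and $\Delta=Z(1)-Z(0)$. Under (2), $\mathrm E\,Y(0,z,M(1,z'))$ is an affine function of $(z,z')$ plus $\lambda zz'$. Hence

$$\theta_{bc}(\mathrm{ne})-\theta_{bc}(S)=\lambda\,\mathrm E\,\mathrm{Cov}\{Z(b),Z(c)\mid V_S\},$$

and therefore

$$
\begin{aligned}
\psi_2(\mathrm{ne})-\psi_2(S)&=\lambda\,\mathrm E\,\mathrm{Cov}\{\Delta,Z(1)\mid V_S\},\\
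\psi_D(\mathrm{ne})-\psi_D(S)&=\tfrac12\lambda\,\mathrm E\,\mathrm{Var}(\Delta\mid V_S).
\end{aligned}\tag{4}
$$

The expected conditional variance is non-negative and non-increasing in $S$. This proves Proposition 1(i).

For (ii), let the $V_i$ be independent uniform signs, and put $\chi_R=\prod_{i\in R}V_i$ for $R\subseteq[p]$. With independent standard normal errors, set

$$
\begin{gathered}
Z(1)=U+\sum_{R\ne\emptyset}\chi_R,\qquad \Delta=\sum_R\alpha_R\chi_R+\alpha_{\mathrm{ne}}U+U',\\
M(a,z)=z+U_M,\qquad Y(a,z,m)=z+zm+U_Y.
\end{gathered}
$$

Then $\psi_2(S)=\mathrm E[\Delta\{1+T_S(1)\}]$. Since the $\chi_R$ are orthonormal,

$$\psi_2(S)=\sum_{R\subseteq S}\alpha_R\quad(S\subseteq[p]),\qquad \psi_2(\mathrm{ne})=\psi_2([p])+\alpha_{\mathrm{ne}}.$$

This triangular system can be solved for any prescribed values.

For (iii), let $d=\sqrt{2(1-\rho)}\in(0,2)$. Then $\mathrm{Var}(\Delta)=d^2$ and $\mathrm{Cov}\{\Delta,Z(1)\}=d^2/2$. The jointly normal variables

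$$V_1=Z(1)-\Delta/d,\qquad U_Z=Z(1)+\Delta/d$$

are independent, and $\mathrm{Var}(U_Z)=2+d$. We may thus generate them first and set $Z(1)=(U_Z+V_1)/2$ and $\Delta=d(U_Z-V_1)/2$. This gives $\mathrm{Cov}\{\Delta,Z(1)\mid V_1\}=d(2+d)/4$. By (4), the ratio of the two discrepancies is $1/2+1/d$. ∎

## B Information inequalities for bounded outcomes

We may assume that $I<\infty$. We use the standard entropy inequality: for bounded $g$,

$$\mathrm E_{\mathbb Q}\,g\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log\mathrm E_{\mathbb P}\,e^g.\tag{5}$$

### A martingale representation

**Lemma 1.** *Assume (1) with outcomes in $[0,1]$, and let $\psi$ be $\psi_2$, $\psi_3$ or $\psi_D$. There are probability measures $\mathbb P,\mathbb Q$, a variable $F\in[-1,1]$ and increasing $\sigma$-fields $(\mathcal G_S)_{S\in\mathcal S}$ such that*

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le I,\qquad \psi(S)=\mathrm E_{\mathbb Q}f_S,\quad\text{where } f_S=\mathrm E_{\mathbb P}(F\mid\mathcal G_S).$$

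*Proof.* Let $C$ be an independent Bernoulli$(\pi)$ variable, and put $M^\circ=M(1,Z(C))$. Let $\mathbb Q$ be the law of $(W,C,V_{\mathrm{ne}},M^\circ)$. Let $\mathbb P$ have the same marginals for $(W,C,V_{\mathrm{ne}})$ and $(W,C,M^\circ)$, but make $V_{\mathrm{ne}}$ and $M^\circ$ independent given $(W,C)$.

Under $\mathbb Q$ and given $(W,C)$, the variable $M^\circ$ depends on $V_{\mathrm{ne}}$ only through its component $Z(C)$. Therefore

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\mathrm I(V_{\mathrm{ne}};M^\circ\mid W,C)=\pi I_1+(1-\pi)I_0\le I.$$

Let $\mathcal G_S$ be generated by $(W,C,V_S,M^\circ)$. For any bounded $F$,

$$f_S=\int F(W,C,v,M^\circ)\,\mathrm P(V_{\mathrm{ne}}\in dv\mid W,V_S).$$

Put $\mu(w,z,m)=\mathrm E f_Y(0,z,m,w,U_Y)$ and $\mu_b=\mu(W,Z(b),M^\circ)$. Under $\mathbb Q$ and given $(W,V_S,C=c)$, the variable $M^\circ$ has the conditional law of $M(1,T_S(c))$. In the definition of $\theta_{bc}(S)$, the variables $Z(b)$, $M(1,T_S(c))$ and $U_Y$ are independent given $(W,V_S)$. Thus the choice $F=\mu_b1\{C=c\}$ gives

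$$\mathrm E_{\mathbb Q}f_S=\mathrm P(C=c)\,\theta_{bc}(S).$$

By linearity, the following choices represent the three effects. Each lies in $[-1,1]$ because $\mu_0,\mu_1\in[0,1]$.

| Effect | $\pi$ | $F$ |
|---|---|---|
| $\psi_2$ | $1$ | $\mu_1-\mu_0$ |
| $\psi_3$ | $1/2$ | $(2C-1)(2\mu_0-1)$ |
| $\psi_D$ | $3/4$ | $C(2\mu_1-4\mu_0+1)/3+(1-C)(2\mu_0-1)$ |

This proves the lemma. ∎

### Two exponential inequalities

Part (a) below is a one-sided relative of the exponential inequality of Burkholder (1984) for transforms of bounded martingales, and we claim no novelty for it. The ratio $r$ in part (b) is the one that arises in the upcrossing inequalities of Dubins (1962). We prove both parts directly.

**Lemma 2.** *Let $f_0,\ldots,f_N$ be a martingale with values in $[-1,1]$, and let $G=\sum_{j=1}^N(-1)^j(f_j-f_{j-1})$.*

*(a) For $0\le\kappa<1$, we have $\mathrm E\,e^{\kappa G}\le e^{-\kappa}/(1-\kappa)$.*

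*(b) For $0<\varepsilon<1$, put $r=(1+\varepsilon)/(1-\varepsilon)$, $t=1/(1-\varepsilon^2)$ and $\omega=2t\varepsilon-\log r$. Then $\mathrm E\,e^{tG}\le K_\varepsilon e^{\omega N}$, where $K_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* We also allow $\varepsilon=0$, for which $t=1$ and $\omega=0$. The function $2ty-\log\{(1+y)/(1-y)\}$ vanishes at $0$, equals $\omega$ at $\varepsilon$, and has positive derivative on $(-\varepsilon,\varepsilon)$. It is therefore at most $\omega$ on $[-\varepsilon,\varepsilon]$, and $\omega>0$ when $\varepsilon>0$. Define

$$
H(y)=\begin{cases}(1+y)e^{-\omega-2ty},&-1\le y\le-\varepsilon,\\ 1-y,&-\varepsilon\le y\le1.\end{cases}
$$

At $-\varepsilon$, both pieces have value $1+\varepsilon$ and derivative $-1$. The first piece has second derivative $4t\{t(1+y)-1\}e^{-\omega-2ty}\le0$. Hence $H$ is concave. Moreover,

$$e^{2ty}H(y)\le e^\omega H(-y),\qquad -1\le y\le1.\tag{6}$$

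Indeed, (6) is an equality for $y\ge\varepsilon$. For $|y|\le\varepsilon$ it is the bound noted at the start of the proof. For $y\le-\varepsilon$ it follows from $e^{-\omega}\le e^\omega$.

Put $y_j=(-1)^jf_j$ and $\Pi_j=\exp(ty_0+2t\sum_{i=1}^jy_i)$. Then $e^{tG}=\Pi_Ne^{-ty_N}$, and the conditional mean of $-y_j$ given the past is $y_{j-1}$. By (6) and Jensen's inequality,

$$\mathrm E\{\Pi_jH(y_j)\}\le e^\omega\,\mathrm E\{\Pi_{j-1}H(-y_j)\}\le e^\omega\,\mathrm E\{\Pi_{j-1}H(y_{j-1})\}.$$

Iterating,

$$\mathrm E\{\Pi_jH(y_j)\}\le e^{\omega j}\,\mathrm E\{e^{ty_0}H(y_0)\}.\tag{7}$$

For (a), take $\varepsilon=0$ and apply (7) to the martingale $\kappa f_j$. In this case $e^yH(y)=e^{|y|}(1-|y|)$, which lies between $e^\kappa(1-\kappa)$ and $1$ on $[-\kappa,\kappa]$. Thus $e^\kappa(1-\kappa)\,\mathrm E\,e^{\kappa G}\le1$.

For (b), let $\ell(y)=\cosh t-y\sinh t$. By convexity, $e^{-ty}\le\ell(y)$ on $[-1,1]$. The smooth function $e^{2ty}\ell(y)-\ell(-y)$ vanishes at $y=\pm1$. It is therefore at most $K(1-|y|)$ for some $K\ge0$ depending only on $\varepsilon$. Also $1-|y|\le H(-y)$, since $H$ is concave with $H(0)=1$ and $H(\pm1)=0$. Taking conditional expectations as before,

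$$\mathrm E\{\Pi_j\ell(y_j)\}\le\mathrm E\{\Pi_{j-1}\ell(y_{j-1})\}+K\,\mathrm E\{\Pi_{j-1}H(y_{j-1})\}.$$

Sum over $j$, and use (7) together with $\ell\le e^t$ and $H\le2$. This gives

$$\mathrm E\,e^{tG}\le\mathrm E\{\Pi_N\ell(y_N)\}\le e^{2t}+2Ke^t\sum_{j=0}^{N-1}e^{\omega j}.$$

Since $\omega>0$, the right side is at most $K_\varepsilon e^{\omega N}$. ∎

### Proof of Proposition 2(i)

Suppose that $s>0$. By deleting terms of the chain, we can make the increments of $\psi$ alternate in sign without changing $s$. Along the resulting chain, the variables $f_S$ of Lemma 1 form a $\mathbb P$-martingale. After replacing $F$ by $-F$ if necessary, its alternating sum satisfies $\mathrm E_{\mathbb Q}G=s$. By (5) and Lemma 2(a),

$$I\ge\kappa s+\kappa+\log(1-\kappa).$$

Taking $\kappa=s/(1+s)$ gives (3). ∎

### Proof of Proposition 3(i)

Choose a chain of $N+1$ indices along which $\sigma$ alternates. After replacing $F$ by $-F$ if necessary, $\mathrm E_{\mathbb Q}G\ge2N\varepsilon$. By (5) and Lemma 2(b),

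$$I\ge2tN\varepsilon-\omega N-\log K_\varepsilon=N\log r-\log K_\varepsilon.\qquad∎$$

### Proof of Proposition 4(i)

Put $\xi_i=f_{\{i\}}-f_\emptyset$. After replacing $F$ by $-F$ if necessary, $\mathrm E_{\mathbb Q}\sum_i\xi_i\ge2\varepsilon p$.

Work under $\mathbb P$, conditionally on $\mathcal G_\emptyset$. The $V_i$ are then independent, so the $\xi_i$ are independent, centered and at most $2$. Each $\xi_i$ is the projection of $F$ on the centered functions of $V_i$. These subspaces are mutually orthogonal, so the conditional variances of the $\xi_i$ sum to at most $1$.

For $u\ge0$ and $\xi\le2$, the elementary inequality behind the bound of Bennett (1962) reads

$$e^{u\xi}\le1+u\xi+\xi^2(e^{2u}-1-2u)/4.$$

It follows that $\log\mathrm E_{\mathbb P}\exp(u\sum_i\xi_i)\le e^{2u}/4$. By (5), $I\ge2u\varepsilon p-e^{2u}/4$. Take $u=\frac12\log p$. ∎

## C Construction of the extremal models

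### From a finite distribution to a causal model

Let $(V,X,L)$ take finitely many values, with $L$ independent of $V$ given $X$, and let $\phi(x,l)\in[-1,1]$. For $S\subseteq[p]$, let $L_S$ be a conditionally independent draw from the law of $L$ given $V_S$. Put $L_{\mathrm{ne}}=L$ and

$$g(S)=\mathrm E\,\phi(X,L_S).$$

**Lemma 3.** *There are regular, balanced models indexed by $\eta\in(0,1)$, with covariates $V$ and a mediator having twice as many levels as $L$, such that as $\eta\to0$,*

$$\psi_2(S)\to g(S)\quad\text{for all }S\in\mathcal S,\qquad I\to\mathrm I(X;L).$$

*Changing only the outcome equation gives regular models that are monotone as in Proposition 3(iii), with $\psi_2(S)\to\{1+g(S)\}/3$ and $\psi_3(S)\to\{1-g(S)\}/3$.*

*Proof.* Let $A$ be a fair coin, and use independent errors in the following three equations.

- **Confounder.** Draw $X$ from its law given $V$, and set $Z(a)=(B(a),X)$. Independently of $(V,X)$, with probability $1-\eta$ we have $B(a)=a$ for both $a$. Otherwise $B(0)=B(1)$ is a fair bit.
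- **Mediator.** With probability $1-\eta$, set $M(a,(b,x))=(b,L(x))$ for all $(a,b,x)$, where $L(x)$ has the law of $L$ given $X=x$. Otherwise $M$ ignores its arguments and is uniform on $\{0,1\}\times\mathrm{supp}(L)$.
- **Outcome.** Set $Y(a,(b,x),(b',l))=1\{U_Y\le\mu\}$, where $U_Y$ is uniform on $[0,1]$ and $\mu=\frac12\{1+(-1)^{b+b'}\phi(x,l)\}$.

The model is regular. The last two equations do not involve $a$, so $\psi_1=\psi_4=0$.

For $S\subseteq[p]$, the bits of $Z(b)$ and $T_S(c)$ are independent of each other and of the second coordinates. Since $\mathrm E(-1)^{B(b)}=(1-\eta)(-1)^b$,

$$\theta_{bc}(S)=\tfrac12\big\{1+(-1)^{b+c}(1-\eta)^3g(S)\big\}.$$

For the natural effects,

$$\theta_{bc}(\mathrm{ne})=\tfrac12\big[1+(1-\eta)\{\eta+(1-\eta)(-1)^{b+c}\}\,g(\mathrm{ne})\big].$$

Hence $\psi_2=-\psi_3$ equals $(1-\eta)^3g(S)$ at $S\subseteq[p]$ and $(1-\eta)^2g(\mathrm{ne})$ at $\mathrm{ne}$. At $\eta=0$ we have $I_0=I_1=\mathrm I(X;L)$, and mutual information is continuous on finite alphabets. This proves the first claim.

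For the second, replace $\mu$ by $(b+b'+\mu)/3$. This is non-decreasing in $b$ and in $b'$, because $\mu\in[0,1]$. Raising any exposure argument can only raise these bits, and it leaves $x$ and $l$ unchanged. The model is therefore monotone, and the stated limits follow by linearity. ∎

### Random partitions

Choose integers $n_0>\cdots>n_N\ge1$, put $n_{N+1}=0$, and let $\delta\in(0,1)$ satisfy

$$\frac{n_{j-1}}{n_j}\ge\frac{1+\delta}{1-\delta},\qquad 1\le j\le N.\tag{8}$$

Let $X=(X_1,\ldots,X_{N+1})$ be a uniformly random ordered partition of $[n_0]$ with $|X_k|=n_{k-1}-n_k$. Independently choose an index $k$ with probability $q_k$, and let $L$ be uniform on $X_k$. When $l$ lies in the $k$th block of $x$, set

$$\phi(x,l)=\phi_k=(-1)^{k-1}\delta\,\frac{n_{k-1}+n_k}{n_{k-1}-n_k}.$$

Condition (8) gives $|\phi_k|\le1$. By symmetry, $L$ is uniform on $[n_0]$, so

$$\mathrm I(X;L)=\sum_kq_k\log\frac{q_kn_0}{n_{k-1}-n_k}.\tag{9}$$

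Let $D_j=(X_1,\ldots,X_j)$ for $0\le j\le N$. If $l$ lies outside these $j$ blocks, then a telescoping sum gives

$$\mathrm E\{\phi(X,l)\mid D_j\}=\frac1{n_j}\sum_{k>j}(n_{k-1}-n_k)\phi_k=(-1)^j\delta.$$

Consequently, whenever the law of $X$ given $V_S$ equals its law given $D_j$,

$$g(S)=g_j:=\sum_{k\le j}q_k\phi_k+(-1)^j\delta\sum_{k>j}q_k.\tag{10}$$

Since $D_N$ determines $X$, we also have $g(\mathrm{ne})=g_N$.

### Proof of Proposition 2(ii)

For an integer $n\ge2$, take

$$\delta=\frac1{2n-1},\qquad n_j=n^{N-j}(n-1)^j\quad(0\le j\le N),\qquad h=\frac1{n(1+s)}.$$

Then (8) holds with equality, and $\phi_k=(-1)^{k-1}$ for $k\le N$. Put $q_k=h(1-h)^{k-1}$ for $k\le N$, and $q_{N+1}=(1-h)^N$. Take $p=N$ and $V_j=X_j$, and add the covariates in this order. By (10) and $2n\delta=1+\delta$,

$$(-1)^j(g_j-g_{j-1})=(1-h)^{j-1}\{\delta(2-h)-h\}=(1+\delta)\,s\,h(1-h)^{j-1}.$$

The total change of $g$ is thus $(1+\delta)s\{1-(1-h)^N\}$, which exceeds $s$ for large $N$.

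Expression (9) is the relative entropy between geometric laws with parameters $h$ and $1/n$, after merging all values above $N$. Merging cannot increase relative entropy, so for every $N$,

$$\mathrm I(X;L)\le\log(nh)+\Big(\frac1h-1\Big)\log\frac{1-h}{1-1/n}.$$

The right side tends to $s-\log(1+s)$ as $n\to\infty$. Choose $n$ so that it is below $I^*$, then choose $N$ large, and finally apply Lemma 3 with $\eta$ small. Since the model is balanced, the three effects have the same total change. ∎

### Proof of Proposition 3(ii) and (iii)

Take $n_N=1$ and $n_{j-1}=\lfloor rn_j\rfloor+1$. Every ratio $n_{j-1}/n_j$ exceeds $r$, so (8) holds for some $\delta\in(\varepsilon,1)$. Moreover,

$$2n_0\le2(1+r+\cdots+r^N)\le(1+1/\varepsilon)r^N.$$

Take $q_{N+1}=1$, so that (10) becomes $g_j=(-1)^j\delta$.

Let $\nu(S)$ be the largest number of sign changes of $\sigma$ along a chain ending at $S$. Extending a chain at either end cannot lower this number. Hence $\nu$ is non-decreasing, $\nu(\mathrm{ne})=N$, and an optimal chain may be taken to start at $\emptyset$. In particular,

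$$\sigma(S)=\sigma(\emptyset)(-1)^{\nu(S)}.$$

We now choose covariates such that $V_S$ reveals exactly $D_{\nu(S)}$ about $X$. This is done by secret sharing for a general access structure (Ito et al., 1987). For each non-empty $R\subseteq[p]$, encode $D_{\nu(R)}$ as a binary string of fixed length. Draw $|R|$ strings, called shares, uniformly subject to their sum modulo 2 being that string. Give one share to each $i\in R$. Given $X$, these draws are independent of $L$ and independent across $R$. Let $V_i$ be the list of shares given to $i$.

Fix $S\subseteq[p]$. If $R\not\subseteq S$, the shares from $R$ contained in $V_S$ are uniform, whatever the value of $X$. If $R\subseteq S$, their law given $X$ depends only on $D_{\nu(R)}$, which is a function of $D_{\nu(S)}$. Thus $V_S$ is independent of $X$ given $D_{\nu(S)}$.

Conversely, $V_S$ determines $D_{\nu(S)}$. For non-empty $S$ this follows by taking $R=S$, and for empty $S$ it holds because $\nu(\emptyset)=0$. The law of $X$ given $V_S$ therefore equals its law given $D_{\nu(S)}$.

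By (10), $g(S)=(-1)^{\nu(S)}\delta$ on all of $\mathcal S$. Multiplying $\phi$ by $\sigma(\emptyset)$ gives $g(S)=\sigma(S)\delta$. Since $\varepsilon<\delta<1$, the two parts of Lemma 3 with $\eta$ small give (ii) and (iii), respectively. ∎

For $\varepsilon=0.1$ and $N=10$, the recursion gives $1,2,3,4,5,7,9,12,15,19,24$. This yields the 48 levels quoted in Section 3.3.

### Proof of Proposition 4(ii)

Put $n=\lceil2(p+1)\log p\rceil$ and $\delta=\varepsilon(1+2/\log p)$. Take $p$ large enough that $\log p>2$ and $\delta<1$. Let $X$ be uniform on $[n]^{p+1}$, and set $V_i=X_i$ for $i\le p$. Let $L$ equal $X$ with probability $\delta$ and a blank symbol otherwise, this choice being independent of $X$. Then

$$\mathrm I(X;L)=\delta(p+1)\log n=\varepsilon p\log p+O(p\log\log p).$$

Set $\phi(x,l)=0$ when $l$ is blank. Otherwise let $R=\{i:x_i=l_i\}$, and set

$$\phi(x,l)=\begin{cases}\sigma(R),&p+1\notin R,\\ \sigma(\mathrm{ne}),&p+1\in R.\end{cases}$$

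Clearly $g(\mathrm{ne})=\delta\sigma(\mathrm{ne})$. For $S\subseteq[p]$, a non-blank $L_S$ agrees with $X$ on $S$, and it agrees on some other coordinate with probability at most $(p+1)/n$. Hence

$$\sigma(S)g(S)\ge\delta\Big\{1-\frac{2(p+1)}n\Big\}\ge\varepsilon\Big(1+\frac2{\log p}\Big)\Big(1-\frac1{\log p}\Big)>\varepsilon.$$

Apply Lemma 3 with $\eta$ small enough to preserve these strict inequalities and to ensure that $I\le\mathrm I(X;L)+1$. ∎
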